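# A counting proof of dictionary uniqueness for rich, non-degenerate sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each column of $\mathbf B$ is a combination of exactly $L$ of the $k$ columns of a normalized dictionary $\mathbf A$. Aharon, Elad and Bruckstein showed that $\mathbf B$ determines the dictionary and the coefficients, up to order and signs, under three assumptions: the spark of $\mathbf A$ exceeds $2L$; every support carries at least $L+1$ signals; and any $L+1$ signals have rank $L$ if they share a support and rank $L+1$ otherwise. We give a short, self-contained proof, valid against every competing normalized dictionary of $k$ atoms that uses at most $L$ atoms per signal.

A known pigeonhole argument matches the subspaces generated by the two dictionaries. Earlier proofs then recover the atoms by intersecting these subspaces. We instead count the subspaces that miss a single vector, which reduces the matter to the inequality $k>k-1$. The same proof shows that, for $1\le L<k$, the spark assumption can be dropped if the other assumptions are kept.

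*Keywords:* Dictionary; Uniqueness; Sparse representation; Matrix factorization; Spark; Double counting

## 1. Introduction

Let $\mathbf A\in\mathbb R^{n\times k}$, with $n<k$, have columns of unit length. We call $\mathbf A$ a *dictionary* and its columns $\mathbf a_1,\dots,\mathbf a_k$ *atoms*. Suppose that we observe signals $\mathbf b_i=\mathbf A\mathbf x_i$, $1\le i\le N$, where each $\mathbf x_i$ has $L\ge1$ non-zero entries. In matrix form,

$$\mathbf B=\mathbf A\mathbf X. \tag{1}$$

Reordering the atoms or changing their signs gives other factorizations of the same kind. The uniqueness question asks whether these are the only ones.

Aharon, Elad and Bruckstein [1, Theorem 3] answered it affirmatively under assumptions of support, richness and non-degeneracy. This paper gives a simpler proof of their theorem, with nothing assumed about the competing factorization beyond its size, normalization and sparsity.

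The idea is to ask how many of the subspaces spanned by $L$ atoms miss a given non-zero vector. A column of a competing dictionary is missed by at most $\binom{k-1}{L}$ of them. A vector parallel to no atom is missed by more. So every competing column is an atom, up to sign.

Section 2 fixes the notation, and Section 3 reviews the earlier proofs and identifies what we take from them. Section 4 contains the theorem, its proof, and the removal of the spark assumption.

*Note:* Signals and atoms are always counted by their column indices. The proof uses only elementary linear algebra and relies on no cited result.

## 2. Prior art—Sparse representations

The *spark* $\sigma\{\mathbf A\}$ is the least number of linearly dependent atoms [2]. The *support* of the signal $\mathbf b_i$ is the set of positions of the non-zero entries of $\mathbf x_i$. For an $L$-element set $S\subset\{1,\dots,k\}$, write

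$$V_S=\operatorname{span}\{\mathbf a_j: j\in S\}.$$

If $2L<\sigma\{\mathbf A\}$, then $L<k$ and any $L+1$ atoms are independent. Consequently,

$$\text{a subspace of dimension } d\le L \text{ contains at most } d \text{ atoms.} \tag{2}$$

In particular, no two atoms are parallel, and $V_S$ has dimension $L$ and contains only the atoms indexed by $S$. The subspaces $V_S$ are therefore distinct.

## 3. Prior art—Uniqueness of the dictionary

The proof in [1] is a reconstruction procedure. It clusters the signals by rank tests, finds pairs of clusters with exactly one common atom, extracts that atom from a null space, and prunes repetitions. Uniqueness follows by applying the procedure to a second factorization. As Hillar and Sommer [3] point out, this treats the second factorization as satisfying the same assumptions as the first.

Hillar and Sommer removed that requirement. In the proof of their Theorem 2, a pigeonhole count shows that each $V_S$ is spanned by $L$ competing atoms. **Stage 1 below is their argument.** The remaining difficulty, passing from equal subspaces to equal atoms, is their Lemma 1, which is proved by induction on the sparsity using intersections of subspaces.

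Garfinkle and Hillar [4, Lemma 1] extended that lemma to noisy data and to smaller families of supports. Its noiseless case, combined with the pigeonhole count, is the shortest earlier route known to us. It uses the spark condition to identify intersections of subspaces with intersections of supports. It then matches the supports through each true atom with those through a competing atom by a degree count, and intersects the matched subspaces.

Our Stage 2 replaces these lemmas. Its upper bound is a degree count in the spirit of [4]. The step we have not found in earlier work is the lower bound, obtained by choosing independent atoms one at a time. With it, the proof needs no intersection identity, no induction on the sparsity, and no information about the spark of the competing dictionary.

The picture of atoms as directions common to many subspaces goes back at least to Georgiev, Theis and Cichocki [5], who considered $L=n-1$. Cohen and Gillis [6] gave a counterexample to an identifiability statement from [5] and obtained sample bounds for dictionaries of full column rank. More recently, Squires and Ravikumar [7] rederived identifiability under a spark condition when the whole signal distribution is known. Peng, Kleinberg and Garg [8] treated competitors of other sizes and sparsities, assuming infinitely many signals and a lower restricted isometry bound on both dictionaries.

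## 4. Uniqueness of the factorization

The assumptions on (1) are those of [1].

1. *Support*: Every column of $\mathbf X$ has exactly $L$ non-zero entries, and $2L<\sigma\{\mathbf A\}$.
2. *Richness*: Every $L$-element subset of $\{1,\dots,k\}$ is the support of at least $L+1$ signals.
3. *Non-degeneracy*: Any $L+1$ signals have rank $L$ if they all have the same support, and rank $L+1$ otherwise.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\mathbf B=\widetilde{\mathbf A}\widetilde{\mathbf X}$, where $\widetilde{\mathbf A}\in\mathbb R^{n\times k}$ has normalized columns and each column of $\widetilde{\mathbf X}$ has at most $L$ non-zero entries. Then there is a signed permutation matrix $\mathbf P$ such that $\widetilde{\mathbf A}=\mathbf A\mathbf P$ and $\mathbf X=\mathbf P\widetilde{\mathbf X}$.*

**Proof.** The word "atom" always refers to a column of $\mathbf A$.

*Stage 1: Each $V_S$ is spanned by $L$ columns of $\widetilde{\mathbf A}$*

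Put $J=\binom kL$ and keep exactly $L+1$ signals of each support, $(L+1)J$ in all. Let $W_1,\dots,W_J$ be the spans of the $L$-element sets of columns of $\widetilde{\mathbf A}$. Together they contain all the kept signals.

Since $\dim W_j\le L$, non-degeneracy forces any $L+1$ signals in $W_j$ to share a support. So no $W_j$ holds more than $L+1$ kept signals. As the total is $(L+1)J$, each holds exactly $L+1$, all of one support.

Given $S$, take a $W_j$ containing a kept signal of support $S$. It contains all $L+1$ of them. These have rank $L$ and so span $V_S$, whence $W_j=V_S$.

*Stage 2: Each column of $\widetilde{\mathbf A}$ is parallel to an atom*

Let $\mathbf v$ be a column of $\widetilde{\mathbf A}$, and let $m$ be the number of sets $S$ with $\mathbf v\notin V_S$. These subspaces are distinct, and by Stage 1 each is spanned by $L$ of the other $k-1$ columns. Hence $m\le\binom{k-1}{L}$, that is,

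$$L!\,m\le (k-1)\prod_{t=2}^{L}(k-t). \tag{3}$$

Suppose that $\mathbf v$ is parallel to no atom. Choose $L$ atoms in succession, each outside the span of $\mathbf v$ and the earlier choices. The first can be any of the $k$ atoms. For $2\le t\le L$, the $t$-th must avoid a subspace of dimension $t$, so by (2) there are at least $k-t$ choices. Every resulting sequence is an ordering of a set $S$ with $\mathbf v\notin V_S$. Hence

$$L!\,m\ge k\prod_{t=2}^{L}(k-t). \tag{4}$$

The product is positive because $L<k$ (it equals $1$ when $L=1$). So (3) and (4) give $k\le k-1$, a contradiction.

*Stage 3: Matching the factors*

By Stages 1 and 2, each $V_S$ has a basis of $L$ columns of $\widetilde{\mathbf A}$, each equal to an atom up to sign. The only atoms in $V_S$ are the $L$ indexed by $S$, so all of them occur. Thus each of the $k$ pairwise non-parallel atoms occurs, up to sign, among the $k$ columns of $\widetilde{\mathbf A}$. This means that $\widetilde{\mathbf A}=\mathbf A\mathbf P$ for a signed permutation $\mathbf P$.

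Finally, $\mathbf x_i-\mathbf P\widetilde{\mathbf x}_i$ lies in the null space of $\mathbf A$ and has at most $2L<\sigma\{\mathbf A\}$ non-zero entries, so it is zero. $\square$

The count also describes the dictionary directly in terms of the data. The subspaces $V_S$ are the spans of the $(L+1)$-tuples of signals that have rank $L$. An atom is missed by exactly $\binom{k-1}{L}$ of them, and by (4) any other direction is missed by more. So the atoms are precisely the directions lying in the greatest number of these subspaces.

We now look again at the assumptions. Apart from its last sentence, the proof used the spark only to know that $L<k$ and that any $L+1$ atoms are independent. This allows the spark bound to be removed, along with half of Assumption 3.

**Theorem 2.** *Let $1\le L<k$ and $\mathbf B=\mathbf A\mathbf X$, where $\mathbf A\in\mathbb R^{n\times k}$ has normalized columns and each column of $\mathbf X$ has exactly $L$ non-zero entries. Suppose that richness holds, and that any $L+1$ signals not all of the same support are independent. Then the conclusion of Theorem 1 holds for every factorization $\widetilde{\mathbf A}\widetilde{\mathbf X}$ described there.*

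**Proof.** Any $L$ signals of one support, together with one signal of another, are independent. This gives the missing half of Assumption 3. The span of any $L+1$ atoms contains such a collection of signals, so those atoms are independent and (2) holds. The proof of Theorem 1 therefore gives $\widetilde{\mathbf A}=\mathbf A\mathbf P$.

Now let $S$ be an $L$-element set containing the non-zero positions of $\mathbf P\widetilde{\mathbf x}_i$. Then $V_S$ contains $\mathbf b_i$ and $L$ other signals of support $S$. These $L+1$ signals are dependent, so $\mathbf b_i$ also has support $S$. The atoms indexed by $S$ are independent, and hence $\mathbf x_i=\mathbf P\widetilde{\mathbf x}_i$. $\square$

For an overcomplete dictionary, Assumption 1 forces $n\ge2L$, whereas Theorem 2 already applies when $n=L+1$. To see this, take any dictionary in which every $L+1$ atoms are independent, such as a normalized Vandermonde matrix with distinct nodes. Draw $L+1$ signals per support, with independent Gaussian coefficients.

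Following [3, Lemma 3], consider $L+1$ of these signals, ordered so that the first and last supports differ. Choose an index in the first support that is absent from the last, and then a new index from each remaining support in turn. Setting the chosen coefficients to one and the others to zero yields $L+1$ independent atoms. So the determinant of these signals is a non-zero polynomial in the coefficients, and the hypotheses of Theorem 2 hold with probability one.

## 5. Conclusions

For rich, non-degenerate signals, the uniqueness theorem of [1] follows from two counts. The first, due to Hillar and Sommer, identifies the subspaces. The second identifies the atoms by counting the subspaces that miss a vector. It needs only the independence of every $L+1$ atoms, which the assumptions on the signals already imply.

The argument concerns exact factorizations and uses all $\binom kL$ supports. It does not replace the stability results of [4], nor does it provide an efficient recovery algorithm.
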